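# A sharp stability threshold for computing optima of the multicriteria p-median problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how stable an optimum of the multicriteria $p$-median problem must be before it can be found exactly. The costs are arbitrary rational numbers in $[0,1]$, every set of $p$ sites is feasible, and perturbations are measured in the maximum norm. The threshold is the stability radius $1/(2e)$. If some lexicographic optimum has at least this radius, one such optimum can be found in polynomial time. For a fixed number of criteria and a fixed $\rho>1/(2e)$, a quasi-polynomial algorithm produces a list that represents every Pareto optimum of radius at least $\rho$. For any fixed radius below $1/(2e)$, even the scalar problem with 0–1 costs has no quasi-polynomial algorithm, unless all of NP has randomized quasi-polynomial algorithms.

**Keywords:** median problem, stability radius, Pareto optimal solution, lexicographically optimal solution, perturbation resilience, computational threshold.

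## 1. Introduction

Service costs in a location model are estimates, and several kinds of cost often matter at once. A planner therefore wants a solution that stays optimal when the estimates are corrected. Postoptimal analysis measures this by the stability radius (see, e.g., [1, 2]).

For the multicriteria median problem, Emelichev, Karelkina and Nikulin [3] (see also [4]) characterized the Pareto and lexicographic optima whose radius is positive. They showed that a stable optimum may be tied with other solutions, and they proposed using stability in the design of algorithms. Their criteria presuppose that the optimal solutions are known. Since the problem is NP-hard, a prior question remains: which stable optima can be found?

Bilu and Linial [5] raised this kind of question for multiplicative perturbations. Metric clustering instances that withstand a factor of 2 are polynomially solvable [6], and 2 is the exact threshold for the center problem [7]. Additive perturbations in metric and Euclidean clustering were studied in [8, 9]. Hardness of stable Euclidean instances, for some small constant, was derived from a PCP hypothesis in [10]. Without a metric, the closest result is that of Chatziafratis, Roughgarden and Vondrák [11]: the greedy algorithm solves 2-stable instances of monotone submodular maximization over a matroid. We know of no earlier matching bounds for the median problem with arbitrary costs, even with one criterion.

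We determine the threshold in the perturbation model of [3]. Let all sets of $p$ sites be feasible and let the costs lie in $[0,1]$, so that no radius exceeds $1/2$.

- Radius $1/(2e)$ makes the lexicographic problem polynomial, for any number of criteria (Theorem 1).
- For a fixed number of criteria and any fixed larger radius, all Pareto optima with at least that radius can be listed, up to equivalence, in quasi-polynomial time. The list may contain other solutions too (Theorem 2).
- No smaller constant suffices, unless NP has randomized quasi-polynomial algorithms (Theorem 3).

The constant $e$ is familiar from the approximability of this problem [12, 13]. An approximation guarantee, however, cannot distinguish the optimum from solutions that differ on few clients. Our main tool is an explicit linear form, computed at a fractional solution, that increases in the direction of the unknown stable optimum. As in [14], randomized rounding is used only in the analysis. The lower bound combines Feige's covering construction [13] with an algebraic encoding that has exactly one valid proof.

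## 2. Basic definitions and notations

We follow the notation of [3]. Let $N_m=\{1,\dots,m\}$ be the sites, $N_n$ the clients, $N_s$ the criteria, and $A=(a_{ijk})$ the costs. A *column* of $A$ consists of the entries with fixed $j$ and $k$. The feasible set $T$ consists of all $p$-element subsets of $N_m$, where $1\le p\le m-1$ is part of the input. For nonempty $t\subseteq N_m$ put
$$f_k(t,A)=\sum_{j\in N_n}\min_{i\in t}a_{ijk},\qquad f=(f_1,\dots,f_s).$$
The sets of Pareto and lexicographic minimizers of $f$ on $T$ are $P^s(A)$ and $L^s(A)$. Solutions with the same vector $f$ are *equivalent*. Let $\|A'\|=\max|a'_{ijk}|$.

**Definition 1.** The *stability radius* of $t^0\in P^s(A)$ is the supremum of all $\varepsilon\ge0$ such that $t^0\in P^s(A+A')$ whenever $\|A'\|<\varepsilon$.

**Definition 2.** The *stability radius* of $t^0\in L^s(A)$ is defined in the same way, with $L^s$ in place of $P^s$.

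We assume that $A$ is rational with entries in $[0,1]$. Perturbed entries may leave this interval. Adding a constant to a column changes no radius. Hence, for a general matrix, the threshold reads $\Delta/(2e)$, where $\Delta>0$ is the largest difference between two entries of one column. *Quasi-polynomial* time means time $2^{(\log L)^{O(1)}}$ on inputs of length $L$.

Let $X\subset\mathbf R^N$, $N=m+mns$, be the polytope of points $x=(y,z)$ satisfying
$$\sum_i y_i=p,\qquad \sum_i z_{ijk}=1,\qquad 0\le z_{ijk}\le y_i\le1 .$$
Write $z_k=(z_{ijk})_{i,j}$, and let $w_{ik}(x)=\sum_j z_{ijk}$ be the *load* of site $i$.

In each column, order the sites by cost and break ties by index. Given $t^0\in T$, let $o(j,k)$ be the first site of $t^0$ in this order. Let $x^0=(y^0,z^0)$ be the 0–1 point of $X$ that opens $t^0$ and uses the sites $o(j,k)$. Put
$$D_k(x)=\sum_j\bigl(1-z_{o(j,k)jk}\bigr)=\tfrac12\|z_k-z^0_k\|_1 .$$
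Then
$$\sum_i w_{ik}(x)(1-y_i)\le\sum_j\Bigl(1-\sum_i z_{ijk}^2\Bigr)\le2D_k(x).\tag{1}$$

For $x\in X$, let $R$ be the random set that contains each site $i$ independently with probability $y_i$. The sets $S$ with $\Pr[R=S]\ge\gamma$ can be listed in time polynomial in $1/\gamma$ and the length of $y$: fix the coordinates one at a time and keep the prefixes of probability at least $\gamma$. We write $[\cdot]$ for an indicator and use three known facts.

**(A)** There is a random $\tilde t\in T$, containing every $i$ with $y_i=1$, such that $\mathbf E\varphi(\tilde t)\le\mathbf E\varphi(R)$ for every supermodular function $\varphi$. This is randomized pipage rounding [15, 16].

**(B)** Since $\mathbf E|R|=p$ is an integer, $\Pr[|R|\le p]\ge1/2$ [17].

**(C)** Put $\partial_i\varphi(S)=\varphi(S\cup\{i\})-\varphi(S\setminus\{i\})$. Then $\operatorname{Var}\varphi(R)\le\sum_i y_i(1-y_i)\,\mathbf E(\partial_i\varphi(R))^2$. This is the Efron–Stein inequality [18].

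## 3. Properties

A solution equivalent to a stable one need not be stable [3]. The first property deals with such ties.

**Property 1.** *Let $t^0$ be a Pareto or lexicographic optimum of radius at least $\rho>0$. Given $S\subseteq t^0$ with $f(S,A)=f(t^0,A)$, one can compute in polynomial time an equivalent optimum of radius at least $\rho$.*

**Proof.** If $|S|=p$, then $S=t^0$. Otherwise put
$$\sigma_i=\min_{j,k}\bigl(a_{ijk}-\min_{l\in S}a_{ljk}\bigr).$$
Suppose that $i\notin t^0$ and $\sigma_i<2\varepsilon$ for some $0<\varepsilon<\rho$. In the column attaining $\sigma_i$, lower entry $i$ by $\varepsilon$ and raise the others by $\varepsilon$. Any solution containing $S\cup\{i\}$ then dominates $t^0$, which is impossible. Thus all sites with $\sigma_i<2\rho$ lie in $t^0$.

Let $t$ consist of $p$ sites with the smallest $\sigma_i$. It contains all sites with $\sigma_i<2\rho$, and in particular it contains $S$. After any perturbation of norm less than $\rho$, it still attains the minimum of every column. ∎

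In the following arguments we often fix a column and omit $j,k$. We put
$$d=a_o,\qquad C_u=\{i:a_i\le u\},\qquad J=[d,d+\delta),$$
where $0<\delta\le1$.

**Property 2.** *For $t\in T\setminus\{t^0\}$, the entries of the column can be changed by at most $\delta/2$ so that the minimum over $t$ minus the minimum over $t^0$ is at most*
$$-d+\int_{[0,1]\setminus J}[t\cap C_u=\emptyset]\,du-\int_J[t\cap C_u\not\subseteq t^0]\,du.\tag{2}$$

**Proof.** Let $a'$ and $a''$ be the least costs in $t$ and in $t\setminus t^0$.

If $a''<d+\delta$, expression (2) equals $a''-d-\delta$. Raise the entries in $t^0$ by $\delta/2$ and lower the others by $\delta/2$.

Otherwise (2) equals $\max\{a'-d-\delta,0\}$. Lower one best entry of $t$ by $\delta/2$ and raise all others by $\delta/2$. The minimum over $t$ becomes $a'-\delta/2$. The minimum over $t^0$ is at least $\min\{d+\delta/2,\,a'-\delta/2\}$. ∎

Let $(z_i)$ be a probability vector on $N_m$. For $C\subseteq N_m$, let $B_C$ contain each $i\in C$ independently with probability $z_i$. Define
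$$Z_C=\sum_{i\in C}z_i,\quad \Pi_C=\prod_{i\in C}(1-z_i),\quad g_C=\Pi_C-1+Z_C,\quad W_C=\Pi_CZ_C+\Pr[|B_C|\ge2].$$

**Property 3.** *The number $g_C$ is nondecreasing in $C$, and $0\le g_C\le\Pi_C$. Moreover $W_C\ge\kappa g_C$, where $\kappa=e-1+1/(6m)$.*

**Proof.** We have $g_\emptyset=0$ and $Z_C\le 1$. Adding $i$ to $C$ raises $g_C$ by $z_i(1-\Pi_C)$. This proves the first two claims.

Add to $C$ a dummy element of probability $1-Z_C$. In the enlarged system, let $\Pi$ be the probability of drawing no element, and $P_2$ the probability of drawing at least two. Then
$$\Pi=\Pi_CZ_C,\qquad g_C=\Pi-(1-Z_C)(1-\Pi_C),\qquad P_2\le\Pr[|B_C|\ge2]+(1-Z_C)(1-\Pi_C).$$
As $\kappa\ge1$, it suffices to prove $P_2\ge(\kappa-1)\Pi$. We may assume $\Pi>0$.

The function $(e^{-z}-1+z)/z^2=\int_0^1(1-\tau)e^{-\tau z}d\tau$ is convex. At $z=1$ it has value $1/e$ and slope $1-3/e<-1/10$. Hence
$$e^{-z}\ge1-z+z^2/e+z^2(1-z)/10,\qquad 0\le z\le1 .$$
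The enlarged system has at most $m+1$ probabilities, and they sum to 1. With $Q=\sum z_i^2/(1-z_i)$ we get
$$\frac1\Pi=e\prod_i\frac{e^{-z_i}}{1-z_i}\ge e+Q+\frac{e}{10(m+1)}\ge e+Q+\frac1{6m}.$$
Finally $P_2/\Pi=1/\Pi-1-\sum z_i/(1-z_i)=1/\Pi-2-Q\ge\kappa-1$. ∎

The next property is the basis of both algorithms. The function $\Phi$ in it depends on $t^0$, but the form $\theta$ does not.

**Property 4.** *Let $\delta_0\ge1/e-1/(50m)$ and $\eta>0$ be rational, with $\delta=\delta_0+4\eta\le1$. From $A$, $k$ and a rational $x\in X$ one can compute in polynomial time a linear form $\theta_{x,k}$ in $y$ and $z_k$. Its coefficients at $z_k$ have modulus at most 2, and its coefficient at $y_i$ has modulus at most $w_{ik}(x)$. For every $t^0\in T$ there is a supermodular function $\Phi_{x,k}\ge-2n$ with the following properties.*

*(i) If $S\subseteq t\in T\setminus\{t^0\}$, some perturbation $A'$ of criterion $k$ alone, with $\|A'\|\le\delta/2$, gives*
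$$f_k(t,A+A')-f_k(t^0,A+A')\le\Phi_{x,k}(S).$$

*(ii)* $\ \mathbf E\,\Phi_{x,k}(R)\le\theta_{x,k}(x^0-x)-\eta D_k(x)$.

**Proof.** Both objects are sums over the clients, so we treat one column. Put
$$\alpha_i=z_i/y_i,\qquad \xi_i=(y_i-z_i)/(1-z_i),$$
reading $0/0$ as $0$. Then $1-y_i=(1-z_i)(1-\xi_i)$.

*The function.* For nonempty $B$, let $\hat B$ consist of its two smallest elements, or of its only element. Give $B$ the weight $\omega(B)=1-z_i$ if $B=\{i\}$, and $\omega(B)=1$ otherwise. If $g_C>0$, then
$$\mu_C(B)=\omega(B)\Pr[B_C=B]/W_C$$
is a probability distribution on the nonempty subsets of $C$. Define
$$U_C(S)=\prod_{i\in C\cap S}(1-\alpha_i)\cdot\Bigl(1-\frac{g_C}{\Pi_C}\,\mu_C\{B:\hat B\cap S\ne\emptyset\}\Bigr),$$
$$V_C(S)=1-\prod_{i\in(C\cap S)\setminus t^0}(1-\alpha_i),\qquad \Gamma_C=g_C\sum_B\mu_C(B)\prod_{i\in\hat B}(1-\xi_i).$$
If $g_C=0$, omit the second factor of $U_C$ and put $\Gamma_C=0$. Let $\lambda$ be the length of $J\setminus[0,1]$. The column contributes to $\Phi_{x,k}$ the term
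$$\varphi(S)=-d+\int_{[0,1]\setminus J}U_{C_u}(S)\,du-\int_{J\cap[0,1]}V_{C_u}(S)\,du-\lambda\ \ge-2 .$$
Up to a constant, $\varphi$ is a nonnegative combination of functions $\prod_{i\in S}(1-c_i)$ with $c_i\in[0,1]$. It is therefore supermodular. For $S\subseteq t$ we have $U_C(S)\ge[t\cap C=\emptyset]$ and $V_C(S)\le[t\cap C\not\subseteq t^0]$. For $u>1$ the last indicator in (2) equals 1. So Property 2 gives (i).

*Its expectation.* Put $b_C=\Pr[B_C\not\subseteq t^0]$ and $b=b_{N_m}$. Independence and the union bound give
$$\mathbf EU_C(R)=1-Z_C+\Gamma_C,\qquad \mathbf EV_C(R)=b_C,\qquad b_C\le b\le b_C+1-Z_C .$$
Let $\Gamma=\max_u\Gamma_{C_u}$ and $\bar a=\sum a_iz_i=\int_0^1(1-Z_{C_u})\,du$. By Property 3, $\Gamma\le g_{N_m}=\Pi_{N_m}\le1-b$. Hence
$$\mathbf E\varphi(R)-(\bar a-d)\le(1-\delta+\lambda)\Gamma-(\delta-\lambda)b-\lambda\le(1-\delta_0)\Gamma-\delta_0b-4\eta b.\tag{3}$$

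*The linear form.* Suppose $\Gamma>0$, and let $C=C_u$ attain it. For nonempty $B\subseteq C$ define an affine function of $x'=(y',z')$. If $B=\{i\}$, put $\ell_B(x')=1-y'_i$. If $\hat B=\{i,l\}$ with $i<l$, put
$$\ell_B(x')=\begin{cases}1-y'_i,& z_i\le\xi_l,\\ 1-(y'_i-z'_i)-(y'_l-z'_l),& z_i>\xi_l.\end{cases}$$
Since $z^0\le y^0$ and $z^0_i+z^0_l\le1$, we always have $\ell_B(x^0)\le[B\not\subseteq t^0]$. We also have
$$\ell_B(x)\ge\omega(B)\prod_{i\in\hat B}(1-\xi_i).$$
For a singleton this is an equality. If $z_i\le\xi_l$, it follows from $1-z_i\ge1-\xi_l$. If $z_i>\xi_l$, it follows from $\ell_B(x)=1-\xi_i-\xi_l+z_i\xi_i+z_l\xi_l$.

Let $\ell=\sum_B\Pr[B_C=B]\,\ell_B$, and let $\ell=0$ if $\Gamma=0$. Then $\ell(x^0)\le b$, and Property 3 gives $\ell(x)\ge\kappa\Gamma$. As $1/(1+\kappa)\le1/e-1/(50m)\le\delta_0$, we obtain
$$(1-\delta_0)\Gamma-\delta_0b\le\delta_0\bigl(\ell(x)-\ell(x^0)\bigr).\tag{4}$$

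Let $\beta_i$ and $\beta_i'$ be the total $z$-mass before and after $i$ in the order of the column. Put $\tau(x')=\sum_i(\beta_i-\beta'_i)z'_i$, so that $\tau(x)=0$. No site before $o$ belongs to $t^0$. Thus $b\ge1-e^{-\beta_o}\ge\beta_o/2$, and
$$4b\ge2\beta_o=1-z_o+\tau(x^0)-\tau(x).\tag{5}$$

Let the column contribute to $\theta_{x,k}$ the linear part of $-\sum a_iz'_i-\delta_0\ell(x')-\eta\tau(x')$. Then (3)–(5) give (ii). The coefficients of $\ell$ at $y'_i$ and $z'_i$ have modulus at most $\Pr[i\in B_C]\le z_i$, which yields the stated bounds. There are at most $m+1$ sets $C_u$, and the terms attached to $B$ depend only on $\hat B$. So the computation is polynomial. ∎

**Property 5.** *If $w_{ik}(x)\le hy_i$ whenever $y_i<1$, then $\operatorname{Var}\Phi_{x,k}(R)\le28hD_k(x)$.*

**Proof.** Write $w_i=w_{ik}(x)$, and fix $l$ with $0<y_l<1$. In each column,
$$|\partial_lV_C|\le\alpha_l,\qquad |\partial_lU_C(S)|\le\alpha_l+c\!\!\prod_{i\in(C\cap S)\setminus\{l\}}\!\!(1-\alpha_i),$$
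where $c=(g_C/\Pi_C)\,\mu_C\{B:l\in\hat B\}$, or $c=0$ if $g_C=0$. Property 3 gives $c\le1$ and $c\,\Pi_C\le z_l$.

Call the last term $\pi(S)$. Its mean is at most $z_l/(1-z_l)$ and at most 1, hence at most $2z_l$. Since $1-y_i\le1-z_i$, we also have
$$y_i(1-y_i)\,\mathbf E|\partial_i\pi|\le z_i\,\mathbf E\pi .$$

Let $M_l$ be obtained by integrating $\pi$, with $C=C_u$, over $u\in[0,1]$ and summing over the clients. Then
$$|\partial_l\Phi_{x,k}|\le w_l/y_l+M_l,\qquad \mathbf EM_l\le2w_l\le2h .$$
For fractional $y_i$ we have $|\partial_iM_l|\le w_i/y_i\le h$. So (C) gives $\operatorname{Var}M_l\le h\,\mathbf EM_l$, and therefore $\mathbf EM_l^2\le6hw_l$. Consequently
$$y_l\,\mathbf E(\partial_l\Phi_{x,k})^2\le2w_l^2/y_l+12hw_l\le14hw_l .$$
Now apply (C) and (1). ∎

**Property 6.** *Let $s=1$, let $A$ be a 0–1 matrix, and let $f(t^0,A)=0$. Let $\operatorname{new}(t)$ count the clients that have cost 0 at some site of $t\setminus t^0$. If $\|A'\|\le\delta/2\le1/2$, then*
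$$f(t,A+A')-f(t^0,A+A')\ge(1-\delta)f(t,A)-\delta\operatorname{new}(t).$$

**Proof.** A client with no zero in $t$ contributes at least $1-\delta$. A client counted by $\operatorname{new}(t)$ contributes at least $-\delta$. For any other client, the perturbed minimum over $t$ is attained in $t\cap t^0$, so the contribution is nonnegative. ∎

## 4. Sufficient and necessary radius

### 4.1. Lexicographic optima

**Theorem 1.** *There is a deterministic polynomial algorithm that, whenever $A\in[0,1]^{m\times n\times s}$ has a lexicographic optimum of stability radius at least $1/(2e)$, returns such an optimum. The number $s$ may be part of the input.*

**Proof.** Let $t^0$ be such an optimum. Take $\eta=1/(500m)$ and a rational $\delta_0$ between $1/e-1/(50m)$ and $1/e-1/(100m)$. Then $\delta<1/e$.

We construct sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_s\subseteq t^0$ with $f_l(S_k,A)=f_l(t^0,A)$ for $l\le k$. Property 1, applied to $S_s$, then finishes the proof.

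Given $S_{k-1}$, let $T_k=\{t\in T:t\supseteq S_{k-1}\}$, and let $X_k$ be the face of $X$ on which $y_i=1$ for $i\in S_{k-1}$. No member of $T_k$ is worse than $t^0$ in any of the first $k-1$ criteria. Therefore:

$(*)$ $t^0$ minimizes $f_k$ on $T_k$ after every perturbation of criterion $k$ of norm at most $\delta/2$.

Let $x\in X_k$. By $(*)$ and Property 4(i), $\Phi_{x,k}\ge0$ on $T_k\setminus\{t^0\}$. Apply (A) to the supermodular functions $[t^0\subseteq S]$ and $[S\subseteq t^0]$, and multiply the two bounds. This gives $\Pr[\tilde t=t^0]^2\le\Pr[R=t^0]$. Applying (A) to $\Phi_{x,k}$ and using Property 4(ii), we get
$$\theta_{x,k}(x^0-x)\ge\eta D_k(x)-2n\sqrt{\Pr[R=t^0]}.\tag{6}$$

Associate with $x$ the following *candidates*:

- all $t\in T_k$ with $\Pr[R=t]\ge(\eta/(8n))^2$;
- one member of $T_k$, if any exists, that contains every site $i$ with $z_{ijk}>1/2$ for some $j$.

If $D_k(x)<1/2$, these sites are exactly the $o(j,k)$, and the last candidate minimizes $f_k$ on $T_k$. So by (6), either some candidate is a minimizer, or
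$$\theta_{x,k}(x^0-x)\ge\eta/4.\tag{7}$$

Regard $\theta_{x,k}$ as a vector. Its Euclidean norm is at most $3N$. Put $\sigma=\eta/(36N^2)$. Under (7), passing from $x$ to $x+\sigma\theta_{x,k}$ lowers the squared distance to $x^0$ by at least $\sigma\eta/4$. Round the new point to $O(\log N)$ bits per coordinate, losing at most half of this gain. Then project it onto $X_k$. The projection is computable in polynomial time [19] and does not increase the distance to $x^0$.

The initial squared distance is at most $N$. Run $\lceil8N/(\sigma\eta)\rceil+1$ steps and take the best candidate $t$ found. It minimizes $f_k$ on $T_k$.

Form $S_k$ by adding to $S_{k-1}$ a cheapest site of $t$ for each client in criterion $k$. Every added site lies in $t^0$, since otherwise lowering its entry would contradict $(*)$. This last step is the single-entry argument of [3]. ∎

### 4.2. Pareto optima

For a Pareto optimum, each competitor loses in some criterion, but we do not know which. The algorithm guesses it. The task is to keep the number of guesses polylogarithmic.

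**Theorem 2.** *Fix $s$ and $\rho>1/(2e)$. There is a deterministic algorithm that, for any $A\in[0,1]^{m\times n\times s}$, outputs a list of solutions with the following property. For every $t^0\in P^s(A)$ of stability radius at least $\rho$, the list contains an equivalent solution of radius at least $\rho$. The running time is $2^{O(\log^4(mn))}$ times a polynomial in the input length.*

**Proof.** Fix rationals $\delta_0\ge1/e$ and $\eta>0$ with $\delta=\delta_0+4\eta<\min\{2\rho,1\}$, and fix $t^0$. We describe a polynomial procedure that succeeds after guessing $O(\log^4N)$ bits correctly. The algorithm tries all bit strings and discards runs that fail or exceed these bounds.

The procedure maintains:

- a set $K$ of unfinished criteria;
- a set $S\subseteq t^0$ containing all $o(j,k)$ with $k\notin K$;
- for each $k\in K$, an array $c_k$ and a number $r_k\ge1/2$ with $\|c_k-z^0_k\|_1\le r_k$.

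Initially $K=N_s$, $S=\emptyset$, $c_k=0$ and $r_k=n$. Each *phase* either finds $t^0$ or halves one $r_k$. When $r_k$ drops below $1/2$, rounding $c_k$ reveals $z_k^0$. We then add its sites to $S$ and remove $k$ from $K$. When $K=\emptyset$, Property 1 applies. There are $O(\log N)$ phases, so it remains to carry out one phase with $O(\log^3N)$ bits.

*Step 1: sites of large load.* Put $h_k=\eta^2r_k/(30000s)$ and
$$H_0=\Bigl\{i:\sum_jc_{ijk}>h_k/2\text{ for some }k\in K\Bigr\},$$
$$H=(H_0\cap t^0)\cup\{i:w_{ik}(x^0)>h_k\text{ for some }k\in K\}.$$
For each site in the symmetric difference of $H$ and $H_0$, the loads in $c_k$ and $z_k^0$ differ by more than $h_k/2$ for some $k$. There are at most $\sum_k2r_k/h_k=O(1)$ such sites. So $H$ can be guessed with $O(\log N)$ bits.

Let $Y\subseteq X$ be given by
$$y_i=1\ \ (i\in S\cup H),\qquad w_{ik}(x)\le h_ky_i\ \ (i\notin H,\ k\in K),\qquad\|z_k-c_k\|_1\le r_k\ \ (k\in K).$$
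Then $x^0\in Y$, and $D_k\le r_k$ on $Y$ for $k\in K$.

*Step 2: three alternatives.* Every rational $x\in Y$ satisfies at least one of the following:

(a) $D_k(x)\le r_k/8$ for some $k\in K$;

(b) $\Pr[R=t^0]\ge1/4$;

(c) $\theta_{x,k}(x^0-x)\ge\eta r_k/16$ for some $k\in K$.

Suppose all three fail. For each $k\in K$, Property 4(ii) gives $\mathbf E\Phi_{x,k}(R)\le-\eta r_k/16$. Property 5 bounds the variance by $28h_kr_k$. By Chebyshev's inequality, $\Pr[\Phi_{x,k}(R)\ge0]\le1/(4s)$.

Together with (B), this yields an outcome $R\ne t^0$ with $S\subseteq R$, $|R|\le p$, and $\Phi_{x,k}(R)<0$ for all $k\in K$. Extend it to $t\in T\setminus\{t^0\}$. Perturb the criteria in $K$ as in Property 4(i). Then $t$ is strictly better than $t^0$ in these criteria, and it is no worse in the others because $S\subseteq t$. This contradicts $\delta/2<\rho$.

At a queried point $x$, we guess the alternative and the index $k$.

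- In case (a), rounding $z_k$ to multiples of $1/(8N)$ gives a new $c_k$ for $r_k/2$, and the phase ends.
- In case (b), we guess $t^0$ among at most four sets.
- In case (c), we add the cut $\theta_{x,k}(x'-x)\ge\eta r_k/16$ to the current polytope. We round and relax it so that its numbers have $O(\log N)$ bits, it remains valid for $x^0$, and on $X$ it implies
$$\theta_{x,k}(x'-x)\ge\eta r_k/32.\tag{8}$$

*Step 3: choosing the queries.* For $a,x\in Y$ put
$$u(x)=\Bigl(\frac{z_k-c_k}{r_k}\Bigr)_{k\in K},\qquad \omega_i(a)=\sum_{k\in K}\frac{w_{ik}(a)}{r_k},\qquad v_a(x)=\bigl(\omega_i(a)(1-y_i)\bigr)_{i\in N_m}.$$
We have $\|u(x)\|_1\le s$ and $\|\omega(x)-\omega(a)\|_1\le\|u(x)-u(a)\|_1$. With (1), this gives $\|v_a(x)\|_1\le4s$.

Let $\varepsilon=\eta/200$, and call $x$ *close* to $a$ if $\|u(x)-u(a)\|_1\le\varepsilon$. Suppose $x$ and $x'$ are close to $a$ and satisfy (8). The coefficient bounds of Property 4 give
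$$\frac\eta{32}\le2\|u(x')-u(x)\|_1+\sum_i\omega_i(x)|y'_i-y_i|\le5\varepsilon+\|v_a(x')-v_a(x)\|_1 .$$
Hence
$$\|v_a(x')-v_a(x)\|_1\ge\varepsilon.\tag{9}$$

We use a norm close to $\ell_1$ as a potential, a device from online learning [20]. Let
$$q=1+1/\lceil\ln N\rceil,\qquad \psi=\|\cdot\|_q^2,\qquad \sigma=(q-1)\varepsilon^2/50 .$$
By [21],
$$\psi(v)+\psi(v')-2\psi\bigl(\tfrac{v+v'}2\bigr)\ge\tfrac{q-1}2\|v-v'\|_q^2 .$$
Since $\|\cdot\|_q\ge\|\cdot\|_1/e$, this midpoint defect is at least $3\sigma$ when $\|v-v'\|_1\ge\varepsilon$. We combine it with an elementary observation.

$(**)$ Let $x$ minimize a function $\Psi$ on a convex set to within $\sigma$. If $x'$ lies in the set and the midpoint defect of $\Psi$ at $x,x'$ is at least $3\sigma$, then $\Psi(x')\ge\Psi(x)+\sigma$.

Start with any *anchor* $a\in Y$. Repeatedly compute a point $x$ of the current polytope that minimizes, to within $\sigma$, the convex function
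$$\Psi_a(x)=\frac{17s^2}{\sigma}\,\psi(u(x))+\psi(v_a(x)).$$
The ellipsoid method does this in polynomial time [22]. Writing $x$ as a convex combination of vertices and rounding the weights keeps its length polynomial in $N$. If $x$ is close to $a$, query it as in Step 2. Otherwise make $x$ the new anchor.

Since $\psi(v_a)\le16s^2$, every computed point also minimizes $\psi(u)$ to within $\sigma$. By $(**)$, each change of anchor after the first raises $\psi(u(a))$ by at least $\sigma$. So there are $O(s^2/\sigma)=O(\log N)$ anchors.

While the anchor is fixed, (9) and $(**)$ show that successive queries raise $\Psi_a$ by at least $\sigma$. As $0\le\Psi_a=O(\log N)$, each anchor has $O(\log^2N)$ queries. Each query uses $O(1)$ bits, which gives the required total. ∎

### 4.3. Below the threshold

**Theorem 3.** *Fix $0<\rho<1/(2e)$. Suppose that a quasi-polynomial algorithm, possibly randomized, solves every scalar instance with 0–1 costs whose optimum is unique and has stability radius at least $\rho$. Then every problem in NP has a randomized quasi-polynomial algorithm.*

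We use the line–point test of Arora and Sudan [23], in the form of [24, Theorem 1.5].

**(D)** There is an absolute constant $c>0$ with the following property. Let $\varepsilon>\varepsilon_0>(d/q)^c$. Suppose each line of $\mathbf F_q^\nu$ carries a polynomial of degree at most $d$, and this table agrees with a function $\pi:\mathbf F_q^\nu\to\mathbf F_q$ at a random point of a random line with probability at least $\varepsilon$. Then some polynomial of total degree at most $d$ agrees with $\pi$ on a fraction at least $\varepsilon-\varepsilon_0$ of the points.

**Proof of Theorem 3.** The auxiliary notation is local to this proof. By [25], it suffices to find the satisfying assignment of a 3-CNF formula that has exactly one. Index its variables by $\{0,1\}^\mu$, padding with variables forced to 0. Put $\nu=3\mu+3$ and $d=2\nu$. We work over $\mathbf F_q$, where $q>d$ is a prime chosen below.

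*Step 1: a system with one solution.* Use $\nu$ variables $X=(X^1,X^2,X^3,b_1,b_2,b_3)$, where each block $X^r$ has length $\mu$. Mark the Boolean point $(i_1,i_2,i_3,b)$ if a clause forbids the values $b$ for the variables $i_1,i_2,i_3$. Also mark all points $(i,i,i,0,0,1)$, which will force Boolean values. Let $\chi$ be the multilinear extension of the indicator of the marked points.

Consider polynomials $\varphi_r,G_{ri},H_i$ of degree at most $d$ that satisfy
$$\varphi_1-\varphi_r=\sum_{i=1}^\mu(X_i^1-X^r_i)G_{ri}\quad(r=2,3),\qquad \chi\prod_{r=1}^3(\varphi_r-b_r)=\sum_{i=1}^\nu(X_i^2-X_i)H_i .$$
The second identity is a standard certificate of vanishing on the cube [26]. We impose three restrictions:

- $\varphi_r$ is multilinear and depends only on $X^r$;
- $G_{ri}$ does not depend on $X^1_1,\dots,X^1_{i-1}$;
- $H_i$ has degree at most 1 in each of $X_1,\dots,X_{i-1}$.

The identities say that the $\varphi_r$ are copies of the multilinear extension of a satisfying assignment. The restrictions make $G_{ri}$ and $H_i$ the quotients in successive divisions by $X^1_i-X^r_i$ and by $X_i^2-X_i$. These quotients are unique and have degree at most $d$. So the system has exactly one solution.

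Add all first and second partial derivatives as further unknowns. Since $q>d$, the restrictions say that certain derivatives vanish. We obtain a system for a tuple $P=(P_1,\dots,P_w)$, $w=O(\nu^3)$, of polynomials of degree at most $d$. Its equations have two forms:
$$E(X,P(X))=0\ \text{ with }\deg E=O(\nu),\qquad\text{and}\qquad\nabla P_a=(P_{a_1},\dots,P_{a_\nu}).$$
Let $P^0$ be its unique solution.

From now on a *line* is a map $\ell(\tau)=x+\tau v$ with $x,v\in\mathbf F_q^\nu$. A *label* of $\ell$ is a $w$-tuple $\lambda$ of univariate polynomials of degree at most $d$ that satisfies the corresponding identities
$$E(\ell(\tau),\lambda(\tau))=0,\qquad \lambda_a'=\sum_iv_i\lambda_{a_i}.$$
The label $P^0\circ\ell$ is *correct*, and all other labels are *wrong*. If $P\ne P^0$ has degree at most $d$, then $P\circ\ell$ is a label for only a fraction $O(\nu^2/q)$ of the lines. Indeed, at $\tau=0$ a violated equation becomes a nonzero polynomial of degree $O(\nu^2)$ in $(x,v)$.

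*Step 2: wrong labels rarely agree.* We claim that for every constant $\gamma>0$, some $q=2^{O(w\log w)}$ has the following property. If wrong labels $\lambda_\ell$ are chosen on some of the lines, then for every $\pi:\mathbf F_q^\nu\to\mathbf F_q^w$,
$$\Pr_{\ell,\tau}\bigl[\lambda_\ell\text{ is chosen and }\lambda_\ell(\tau)=\pi(\ell(\tau))\bigr]\le\gamma.\tag{10}$$

Put $\varepsilon=\gamma/(2w)$. Let $\mathcal L_a$ consist of the polynomials of degree at most $d$ that agree with the component $\pi_a$ on a fraction at least $\varepsilon/8$ of the points. Distinct polynomials agree on a fraction at most $d/q$. So inclusion–exclusion gives $|\mathcal L_a|\le16/\varepsilon$ for large $q$.

Call a point *explained* if some member of $\mathcal L_a$ equals $\pi_a$ there. Suppose that the $a$-th components in (10) agree at an unexplained point with probability greater than $\varepsilon$. Replace $\pi_a$ by independent random values at the explained points. There are at most $q^{8^\nu}$ polynomials of degree at most $d$. By Hoeffding's inequality, some outcome agrees with each of them on a fraction less than $\varepsilon/4$ of all points. Yet this outcome still passes the line test, with best-fitting polynomials, with probability at least $\varepsilon-q^{-\nu}\ge\varepsilon/2$. (The term $q^{-\nu}$ accounts for $v=0$.) This contradicts (D) with $\varepsilon_0=\varepsilon/4$.

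Thus, apart from probability $\gamma/2$, the event in (10) implies $\lambda_\ell(\tau)=P(\ell(\tau))$ for some $P\in\prod_a\mathcal L_a$. Fix $P$. The case $\lambda_\ell\ne P\circ\ell$ contributes at most $d/q$. The case $\lambda_\ell=P\circ\ell$ requires $P\ne P^0$ and contributes $O(\nu^2/q)$. The total is at most $\gamma/2+(16/\varepsilon)^wO(\nu^2/q)$, which proves the claim.

*Step 3: the instance.* Let $M\ge2$, a power of two, and $K$ be constants. The sites are the pairs $(\ell,\lambda)$, where $\lambda$ is a label of $\ell$. Let $p$ be the number of lines, and let $t^0$ consist of the correct labels. The satisfying assignment can be read from $t^0$, so we may assume that other sites exist.

A client consists of

- a point $x$;
- pairs $(\ell_a,\tau_a)$, $a\in N_M$, with $\ell_a(\tau_a)=x$;
- a function $h:\mathbf F_q^w\to N_M$ from a $K$-wise independent uniform family of size $q^{O(wK)}$.

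Its cost at $(\ell,\lambda)$ is 0 if $\ell=\ell_a$ and $h(\lambda(\tau_a))=a$ for some $a$. Otherwise the cost is 1. Exactly one site of $t^0$ has cost 0, namely the one on $\ell_a$ with $a=h(P^0(x))$. The instance is built in time $2^{\mu^{O(1)}}$.

Put $\delta=2\rho<1/e$. By Property 6, it remains to show that
$$(1-\delta)f(t,A)-\delta\operatorname{new}(t)>0\qquad\text{for all }t\in T\setminus\{t^0\}.\tag{11}$$

*Step 4: proof of (11).* Call a line *closed* if its correct label is absent from $t$. Let $k(\ell)$ count the wrong labels of $\ell$ in $t$. Since $|t|=p$, the fraction $r\in(0,1]$ of closed lines equals $\mathbf Ek(\ell)$. All error terms below must be proportional to $r$.

The points of a random line are pairwise independent. Hence averaging over a line has norm $q^{-1/2}$ on functions of mean zero, and so does the adjoint operator. For a random client and functions $g_1,g_2$ on lines, this gives
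$$\mathbf E\,g_1(\ell_1)g_2(\ell_2)\le\mathbf Eg_1\,\mathbf Eg_2+\tfrac1q\sqrt{\mathbf Eg_1^2\,\mathbf Eg_2^2}.\tag{12}$$

Consider the values $\lambda(\tau_a)$, where $a\in N_M$ and $\lambda$ runs over the wrong labels of $\ell_a$ in $t$. Call the client *regular* if there are fewer than $K$ such values and they differ from each other and from $P^0(x)$. This condition does not involve $h$.

We have $\Pr[\sum_ak(\ell_a)\ge K]\le Mr/K$. Outside this event, coincidences involving only one index $a$ have probability at most $MrKd/q$, because distinct labels agree for at most $d$ values of $\tau$.

Let $\beta_0$ be the probability that $k(\ell_1),k(\ell_2)<K$ and that wrong labels at indices 1 and 2 give the same value. By (12), $\beta_0\le r^2+r/q$. For a second bound, make two independent random selections of one wrong label of $t$ on each line with $1\le k(\ell)<K$. Use the first selection as $\lambda_\ell$. Define $\pi(x)$ from the second, at a random pair $(\ell,\tau)$ through $x$, and arbitrarily if that line has no selected label. The expected agreement is at least $\beta_0/K^2$, so $\beta_0\le K^2\gamma$ by (10). Together the two bounds give $\beta_0\le r(K\sqrt\gamma+1/q)$.

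Hence a client is irregular with probability at most $\zeta r$, where
$$\zeta=M/K+MKd/q+M^2(K\sqrt\gamma+1/q).$$

Put $\bar k=\min\{k,K\}$ and $Q=(1-1/M)^{\sum_a\bar k(\ell_a)}$. Let $c$ be the fraction of closed lines among the $\ell_a$. Over the choice of $h$, a regular client is counted by $\operatorname{new}(t)$ with probability $1-Q$, and has no zero in $t$ with probability $cQ$. So the left side of (11), divided by $n$, is at least
$$(1-\delta)\,\mathbf E[cQ]-\delta(1-\mathbf EQ)-\zeta r.\tag{13}$$

Let $\beta=(1-1/M)^M\ge1/4$, and take $q\ge M\sqrt K$. By (12),
$$\mathbf E\Bigl[\sum_a\bar k(\ell_a)\Bigm|\ell_1\text{ is closed}\Bigr]\le1+M\bigl(r+\sqrt K/q\bigr)\le Mr+2 .$$
Symmetry and Jensen's inequality now give
$$\mathbf E[cQ]\ge r\beta^r(1-1/M)^2,\qquad \mathbf EQ\ge\beta^r .$$
By convexity, $1-\beta^r\le r\beta^r(1/\beta-1)$. Therefore (13) is at least
$$r\Bigl(\beta^r\bigl[(1-\delta)(1-1/M)^2-\delta(1/\beta-1)\bigr]-\zeta\Bigr).$$
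As $M\to\infty$, the square bracket tends to $1-e\delta>0$. Choose $M$ so that it is positive. Then choose $K$, $\gamma$ and $q$, in this order, so that $\zeta$ is less than a quarter of it. This proves (11). ∎

## 5. Corollaries

**Corollary 1.** *Unless NP has randomized quasi-polynomial algorithms, the constant $1/(2e)$ cannot be lowered in Theorem 1 or Theorem 2, for any fixed $s$.*

Indeed, repeat the matrix of Theorem 3 in every criterion. By (11), $t^0$ remains the unique minimizer of each criterion under perturbations of norm less than $\rho$. It can also be picked out of any list that contains it.

**Corollary 2.** *Fix $s$ and $\rho>1/(2e)$. If every Pareto optimal vector is attained by a solution of radius at least $\rho$, the set of these vectors can be computed exactly in quasi-polynomial time.*

It suffices to delete the dominated members of the list in Theorem 2.

**Corollary 3.** *Suppose that a family of sets has a subfamily $t^0$ of $p$ sets covering the ground set. Suppose also that every other subfamily $t$ of $p$ sets leaves uncovered at least $1/(e-1)$ times as many elements as $t\setminus t^0$ covers. Then a cover by $p$ sets can be found in polynomial time.*

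This follows from Property 6 with $\delta=1/e$ and Theorem 1. The second hypothesis holds if the coverage function $F$ is $e/(e-1)$-stable in the sense of [11], because
$$S\mapsto F(S)+F\bigl(S\cap(t\setminus t^0)\bigr)/(e-1)$$
is an admissible perturbation there. For instances with a complete cover, the factor 2 of [11] thus improves to $e/(e-1)$.

## 6. Examples

The first example shows that descent by single swaps can stall above the threshold.

**Example 1.** Let $s=1$, $m=6$, $p=3$. For each $i\le3$ and $l\ge4$, take one client with cost 0 at $i$ and $l$. For each $i\le3$, take two more clients with cost 0 only at $i$. All other costs are 1. The solution $t^0=\{1,2,3\}$ has cost 0.

A solution $t$ with $r$ sites outside $t^0$ has cost $r(5-r)$ and $\operatorname{new}(t)=3r$. By Property 6, $t^0$ has radius at least $1/5>1/(2e)\approx0.184$. Nevertheless, $\{4,5,6\}$ and all its swap neighbours have cost 6.

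Next, finding an arbitrary optimum is not enough.

**Example 2.** Let $s=n=1$, $p=2$, with costs $(0,0,1)$. All three solutions are optimal. The radius of $\{1,2\}$ is $1/2$, while the other two have radius 0. Property 1 recovers $\{1,2\}$ from $S=\{1\}$.

Weighted sums of the criteria do not reduce Theorem 2 to Theorem 1.

**Example 3.** Let $p=n=1$, $s=2$, and let the sites have cost vectors $(0,1)$, $(3/5,3/5)$ and $(1,0)$. The second site is Pareto optimal with radius $1/5$, but it minimizes no convex combination of the criteria.

Finally, Theorem 2 needs a bound on the number of criteria.

**Example 4.** Let $n=1$, $s=m$ and $a_{i1k}=[i\ne k]$. All $\binom mp$ solutions are Pareto optimal with radius $1/2$, and no two are equivalent.

## 7. Conclusions

The criteria of [3] tell when the stability radius of a median optimum is positive. We have determined how large it must be for the optimum to be efficiently computable, when all sets of $p$ sites are feasible. Provided that NP has no randomized quasi-polynomial algorithms, the threshold for quasi-polynomial time is $1/(2e)$ of the range of the costs. It is the same for scalar optima, for lexicographic optima, and for Pareto optima with a fixed number of criteria. In the first two cases polynomial time suffices, even at the threshold itself.

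Two questions remain open. Can the list in Theorem 2 be produced in polynomial time? Can polynomial algorithms below the threshold be excluded assuming only NP $\ne$ RP?
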